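\documentclass[leqno,11pt]{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\BKE}{\mathit{S5BKE}}
\newcommand{\SOL}{\mathit{SOL}}
\newcommand{\Pow}{\mathit{Pow}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\sm}{\smallsetminus}

\begin{document}

\title{Belief, knowledge, evidence and propositional quantifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We add propositional quantifiers, ranging over all sets of worlds, to the logic $\BKE$ of Lewitzka and Pinto, whose frames represent knowledge and belief by filters of propositions. We classify the resulting logics for all normal extensions $L$ of $\BKE$ in which knowledge and belief are positively and negatively introspective. Over frames given by accessibility relations, the quantified logic is always decidable. Over frames with arbitrary filters, it is decidable if $L$ puts a finite bound on the number of mistaken belief states compatible with the agent's knowledge. Otherwise it is recursively isomorphic to full second-order logic. The second case includes the least introspective extension. The main step is a proof, in ZFC, that the monadic theory of extremally disconnected compact Hausdorff spaces is recursively isomorphic to second-order logic.
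\end{abstract}

\section{Introduction}

The purpose of this paper is to find out what changes when an introspective agent is modeled by sets of propositions instead of accessibility relations. Our setting is the logic $\BKE$ of Lewitzka and Pinto \cite{lp}. It has operators $B$, $K$ and $\square$ for belief, knowledge and evidence. Its frames assign to each world a filter of known propositions and a filter of believed propositions, and a proposition is evident if it holds at all worlds. Accessibility relations correspond to principal filters. Lewitzka and Pinto suggest adding introspection axioms, and they motivate their semantics by the case of introspective knowledge \cite[Remark 3.12]{lp}.

Does the additional freedom affect the logic of such an agent? In the language of \cite{lp} it does not: every introspective extension of $\BKE$ is determined by finite frames, where all filters are principal (Lemma \ref{fa}). But a semantics that treats propositions as objects invites quantification over them, as in
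\begin{equation*}
\text{``Everything the agent believes is true'', i.e. }\forall p\,(Bp\rightarrow p).
\end{equation*}
So we ask: for which introspective extensions of $\BKE$ can the valid quantified principles be decided, or at least axiomatized?

We give a complete answer for quantifiers that range over all sets of worlds (Theorem \ref{main}). With accessibility relations, validity is always decidable. With filters, everything depends on whether the extension proves, for some $n$, a formula expressing
\begin{equation}\label{bound}
\text{``At most $n$ mistaken belief states are compatible with what is known.''}
\end{equation}
If it does, validity is decidable. If it does not, validity is recursively isomorphic to full second-order logic, and in particular is not recursively axiomatizable. This happens already if we add just the four introspection axioms. The reason is that, with filters, an agent may be right about her attitude to each single proposition without believing the proposition that describes her whole belief state. The belief states then form a topological space that need not be discrete, and evidence lets us speak about that space.\\

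Propositional quantifiers over relational frames were studied by Fine \cite{fine}; see Fritz \cite{fritz} for a systematic account of axiomatizability. One $S5$ modality gives a decidable logic \cite{fine}, while two independent ones give second-order logic \cite{at}. Kremer \cite{kremer} embedded second-order arithmetic in quantified $S4$ under its topological semantics. In these negative results the relational logic is itself not axiomatizable. For us it is decidable, so the complexity must come entirely from non-principal filters. The closest positive results are due to Ding \cite{ding}, who axiomatized and decided the quantified logics of several classes of complete $KD45$ algebras, with belief as the only modality. Lewitzka \cite{lew} combined $S3$--$S5$ with quantifiers and propositional identity in a denotational semantics that admits complete calculi.

Our lower bound uses a method from the monadic theory of order, due to Shelah \cite{sh75} and to Gurevich and Shelah \cite{gs83,gs84}. Individuals are represented by disjoint dense sets, these are recognized by testing small subsets against a parameter, and truth values are regular open sets. In this way second-order logic was interpreted in the monadic theory of order, under a set-theoretic hypothesis in \cite{gs83} and in ZFC in \cite{sh90}. We supply a version for extremally disconnected compact spaces, which have no order to work with and no non-trivial convergent sequences. For this we combine the method with an embedding theorem of Dow and van Mill \cite{dvm}. The decidability results rest on a structure theorem for the frames satisfying \eqref{bound}, together with theorems of Feferman and Vaught \cite{fv} and Ershov \cite{ershov}.

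\section{Language and calculus}

The set $Fm$ of formulas is built from variables $p_0,p_1,\dots$ by the Boolean connectives and $\square,K,B$. If quantifiers $\forall p$ are also allowed, we obtain $Fm^\forall$. We write $\hat K$ and $\hat B$ for $\neg K\neg$ and $\neg B\neg$. The system $\BKE$ consists of classical logic, $S5$ for $\square$, the distribution axioms for $K$ and $B$, and
\begin{equation*}
\square p\rightarrow Kp,\qquad Kp\rightarrow p,\qquad Kp\rightarrow Bp,\qquad \neg B\bot.
\end{equation*}

\begin{definition}
A logic is a subset of $Fm$ that contains the axioms of $\BKE$ and is closed under modus ponens, substitution and the rule ``from $\varphi$ infer $\square\varphi$''. It is introspective if it contains
\begin{align*}
&(4_K)\ \ Kp\rightarrow KKp, &&(5_K)\ \ \neg Kp\rightarrow K\neg Kp,\\
&(4_B)\ \ Bp\rightarrow BBp, &&(5_B)\ \ \neg Bp\rightarrow B\neg Bp.
\end{align*}
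The least introspective logic is denoted by $\BKE^+$.
\end{definition}

Principle \eqref{bound} is formalized, for $n\ge 0$, by
\begin{equation*}
\beta_n:=\bigvee_{i\le n}K\Big(\big(Bp_i\wedge\bigwedge_{j<i}\neg Bp_j\big)\rightarrow p_i\Big).
\end{equation*}
We write $\SOL$ for the set of valid sentences of second-order logic with the standard semantics.

\section{Semantics}

By an \emph{algebra} we mean a Boolean algebra with operators $K$, $B$ and $\square$, where $\square 1=1$ and $\square a=0$ for $a\neq 1$. It is an \emph{$L$-algebra} if every formula of $L$ has value $1$ under every assignment.

\begin{fact}\label{compl}
If $L$ is a logic and $\varphi\in Fm\sm L$, then some $L$-algebra refutes $\varphi$.
\end{fact}

Indeed, \cite[Theorem 3.8]{lp} yields an algebraic model and an assignment that satisfy $L$ but not $\varphi$. By necessitation, all members of $L$ have value $1$. By closure under substitution, the values of formulas form an $L$-algebra.

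For $O\in\{K,B\}$, an element $c$ is \emph{$O$-fixed} if $Oc=c$.

\begin{lemma}\label{fixed}
The following hold in every $\BKE^+$-algebra, for $O\in\{K,B\}$.
\begin{enumerate}
\item The $O$-fixed elements are the elements $Oa$. They form a Boolean subalgebra.
\item Every $K$-fixed element is $B$-fixed.
\item Every finitely generated subalgebra is finite.
\end{enumerate}
\end{lemma}

\begin{proof}
$O$ preserves $0$ and finite meets, so $Oc\wedge O\neg c=0$. Hence, if $c\le Oc$ and $\neg c\le O\neg c$, then both $c$ and $\neg c$ are $O$-fixed. Applied to $c=Oa$, this gives (i). Since $Ka\le Ba$, it also gives (ii).

If $c$ is $O$-fixed, then $c\wedge Oa=O(c\wedge a)$. So for a finite partition of $1$ into $O$-fixed elements $c_i$ we have $O\bigvee_i(c_i\wedge a_i)=\bigvee_i(c_i\wedge Oa_i)$. Let $M_0$ be a finite Boolean subalgebra. Let $M_1$ and $M_2$ be the Boolean algebras generated by $M_0\cup B[M_0]$ and $M_1\cup K[M_1]$, respectively. By the last equation, $M_1$ is closed under $B$. By the same equation and (ii), $M_2$ is closed under $K$ and $B$. This proves (iii).
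\end{proof}

We use those frames of \cite{lp} in which every set of worlds is a proposition. As we are interested in validity, we omit the designated world.

\begin{definition}
A full frame $\F=(W,E_K,E_B)$ is given by a non-empty set $W$ and proper filters $E_K(w)\subseteq E_B(w)$ of $\Pow(W)$, for $w\in W$, such that $w$ belongs to every member of $E_K(w)$. It is relational if all these filters are principal. The algebra of $\F$ is $\Pow(W)$ with
\begin{equation*}
KA=\{w\mid A\in E_K(w)\},\qquad BA=\{w\mid A\in E_B(w)\}.
\end{equation*}
Formulas are evaluated in this algebra. The value of $\forall p\,\varphi$ is the intersection of the values of $\varphi$ as $p$ ranges over $\Pow(W)$. A formula is valid in $\F$ if its value is always $W$.

For a logic $L$, let $Q(L)$ be the set of formulas of $Fm^\forall$ valid in all full frames that validate $L$. Define $Q_r(L)$ likewise, using only relational full frames.
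\end{definition}

From now on, ``frame'' means full frame.

\begin{remark}\label{fo}
Validity of $\varphi\in Fm^\forall$ in a frame is expressed by a first-order sentence about its algebra, computable from $\varphi$: worlds are represented by atoms. Conversely, a first-order sentence about the algebra becomes a formula of $Fm^\forall$ if every equation $s=t$ is replaced by the propositional identity $\square(s\leftrightarrow t)$.
\end{remark}

\begin{theorem}[Dichotomy]\label{main}
Let $L$ be an introspective logic.
\begin{enumerate}
\item $Q_r(L)$ is decidable.
\item If $\beta_n\in L$ for some $n$, then $Q(L)$ is decidable.
\item Otherwise, both $Q(L)$ and its $K$-free fragment are recursively isomorphic to $\SOL$. This is the case for $L=\BKE^+$.
\item Given finitely many axioms for $L$ over $\BKE^+$, one can decide which of the cases (ii) and (iii) applies.
\end{enumerate}
\end{theorem}

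Parts (i) and (ii) are proved in Section 4, and parts (iii) and (iv) in Section 6.

\section{Decidability}

A \emph{belief frame} is a non-empty set $X$ with a proper filter $E(w)$ of $\Pow(X)$ for each $w\in X$. In a disjoint union of belief frames, each world carries the filter generated by its old filter.

\begin{definition}
A belief frame is flat if all its worlds carry the same filter. It is a star if it is partitioned into non-empty sets $S$ and $C_j$ $(j\in J)$, and there is an ultrafilter $u$ on $J$ such that
\begin{equation*}
E(w)=\begin{cases}
\{A\mid C_j\subseteq A\}&\text{if }w\in C_j,\\
\{A\mid \{j\mid C_j\subseteq A\}\in u\}&\text{if }w\in S.
\end{cases}
\end{equation*}
A frame is tame if $W$ is partitioned into sets, called cells, such that $E_K(w)$ is generated by the cell of $w$, and every cell, with the restriction of $E_B$, is a disjoint union of flat belief frames and stars.
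\end{definition}

\begin{lemma}\label{tame}
Let $\F$ be a frame validating $\BKE^+$. If $\F$ is relational, then it is tame, and no stars are needed. If $\F$ validates some $\beta_n$, then it is tame.
\end{lemma}

\begin{proof}
The \emph{$O$-class} of $w$ is $\{v\mid E_O(v)=E_O(w)\}$. By Lemma \ref{fixed}(i), it is the intersection of the $O$-fixed sets containing $w$, and finitely many distinct classes can be separated by disjoint $O$-fixed sets. We first observe:
\begin{itemize}
\item[$(*)$] If $c$ is $O$-fixed and $OA\subseteq A$ for all $A\subseteq c$, then for every $w\in c$ the filter $E_O(w)$ is generated by the $O$-class of $w$.
\end{itemize}
In fact, the $O$-fixed subsets of $c$ are then closed under arbitrary unions and relative complements. So the class $C$ of $w$ is $O$-fixed and belongs to $E_O(w)$. If $A\in E_O(w)$, then $C\subseteq O(A\cap c)\subseteq A$.

By $(*)$ with $O=K$ and $c=W$, we can take the $K$-classes as cells. They are $B$-fixed. In the rest of the proof, ``class'' and ``fixed'' refer to $B$. If $\F$ is relational, then $E_B(w)$ is closed under all intersections and so contains the class of $w$. Each cell is then the disjoint union of its classes, which are flat.

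Suppose $\F$ validates $\beta_n$, and fix a cell. Call a world $w$ \emph{mistaken} if $w\notin A$ for some $A\in E_B(w)$. Assume the cell contains mistaken worlds $w_0,\dots,w_n$ from distinct classes. Take disjoint fixed sets $c_i\ni w_i$ and sets $A_i\in E_B(w_i)$ with $w_i\notin A_i\subseteq c_i$. Since $BA_j\subseteq c_j$, the assignment $p_i\mapsto A_i$ falsifies the $i$-th implication of $\beta_n$ at $w_i$. So $\beta_n$ fails in the cell, a contradiction.

Thus only finitely many classes $S_1,\dots,S_m$ of the cell contain mistaken worlds. Every other class of the cell lies in a fixed set without mistaken worlds, and by $(*)$ it generates the filter of its members. If $m=0$, we are done. Otherwise, partition the cell into $m$ fixed sets, each containing one $S_i$. Let $c$ be one of them, let $S$ be its class with mistaken worlds, and let $F$ be the filter of the members of $S$. Let $C_j$ $(j\in J)$ be the other classes in $c$.

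If $S\in F$, then $c$ is a disjoint union of flat belief frames. Suppose $S\notin F$. For $X\subseteq J$ put $C_X=\bigcup_{j\in X}C_j$. If $C_X\notin F$, then $BC_X=C_X$. In that case $c\sm C_X$ is a fixed superset of $S$ and so belongs to $F$. Taking $X=J$, we see that $C_J\in F$. It follows that $u=\{X\mid C_X\in F\}$ is an ultrafilter. Finally, since $BBA=BA$,
\begin{equation*}
A\in F\Leftrightarrow BA\in F\Leftrightarrow BA\cap C_J\in F\Leftrightarrow\{j\mid C_j\subseteq A\}\in u.
\end{equation*}
Hence $c$ is a star.
\end{proof}

The next proof is a standard use of better-quasi-orders (bqos); compare \cite{bh}. We need the following facts from Nash-Williams' theory \cite{nw}. The order $(\mathbb N,\le)$ is a bqo. Suborders and finite products of bqos are bqos. So are the finite sequences over a bqo under the subsequence embedding order, and its downward closed subsets under inclusion. Every infinite sequence $(q_i)$ in a bqo has $i<j$ with $q_i\le q_j$.

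\begin{lemma}\label{fa}
Every introspective logic is determined by its finite frames and is finitely axiomatizable.
\end{lemma}

\begin{proof}
A non-trivial finite $L$-algebra is the algebra of a frame on its atoms. So the first claim follows from Fact \ref{compl} and Lemma \ref{fixed}(iii).

For a bqo $P$, let $P^*$ be the set of non-empty finite sequences over $P$. Put $s\preceq t$ if $s$ embeds in $t$ and every entry of $t$ is above some entry of $s$. Then $P^*$ is a bqo: pair each $s$ with the downward closed set of elements that are above no entry of $s$, and use the product order. If $s\preceq t$, there is a surjection $\pi$ from the positions of $t$ onto those of $s$ with $s_{\pi(j)}\le t_j$ for all $j$.

Describe a finite flat belief frame by two numbers, the size of the generator of its filter and the number of remaining worlds. If both numbers weakly increase, the larger frame can be mapped onto the smaller with generator going onto generator. By Lemma \ref{tame}, a finite frame for $\BKE^+$ is described by an element of $((\mathbb N^2)^*)^*$. If $\F\preceq\F'$ in this order, the maps just described combine to a surjection $f$ of $\F'$ onto $\F$ that takes cells onto cells, flat parts onto flat parts, and generators onto generators. Then $f^{-1}$ embeds the algebra of $\F$ in that of $\F'$.

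A logic that is not finitely axiomatizable would yield a strictly increasing chain $L_0\subsetneq L_1\subsetneq\cdots$ of introspective logics. For each $i$, choose a finite frame validating $L_i$ but not $L_{i+1}$. For some $i<j$, the algebra of the $i$-th frame embeds in that of the $j$-th. It then validates $L_j\supseteq L_{i+1}$, a contradiction.
\end{proof}

\begin{fact}\label{dec}
\begin{enumerate}
\item (Ershov \cite{ershov}) The class of Boolean algebras $\Pow(X)$ with a predicate for an arbitrary filter has a decidable first-order theory.
\item (Feferman and Vaught \cite{fv}) Let $\mathcal K$ be a class of structures and $\mathcal J$ a class of expansions of power set algebras, both with decidable theories. Consider the two-sorted structures consisting of a product $\prod_{j\in J}M_j$ of members of $\mathcal K$, an expansion of $\Pow(J)$ belonging to $\mathcal J$, and the maps $\bar a\mapsto\{j\mid M_j\vDash\theta(\bar a(j))\}$ for all first-order formulas $\theta$. This class has a decidable theory.
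\end{enumerate}
\end{fact}

\begin{proof}[Proof of Theorem \ref{main}(i) and (ii)]
By Fact \ref{dec}(i), the algebras $(\Pow(X),B)$ of flat belief frames have a decidable theory. So do pure power set algebras, and power set algebras with an ultrafilter. Apply Fact \ref{dec}(ii) to the last two classes. The algebras of stars are uniformly definable in the resulting structures: treat $\Pow(S)$ as one more factor, marked by a parameter ranging over the atoms of the index algebra that are not in the ultrafilter. Thus flat belief frames and stars together have a decidable theory.

Disjoint unions of frames correspond to direct products of their $K,B$-algebras. On a single cell, $K$ is definable from the Boolean structure. So two further applications of Fact \ref{dec}(ii) show that the algebras of tame frames have a decidable theory.

By Lemma \ref{fa}, validity of $L$ is expressed by one first-order sentence. Being relational is also a first-order property of the algebra. The claims now follow from Lemma \ref{tame} and Remark \ref{fo}.
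\end{proof}

\section{Interpreting second-order logic}

The \emph{monadic language of topology} has variables for points and for arbitrary sets of points, membership, equality, and a predicate ``open''. A space is \emph{Stonean} if it is compact, Hausdorff and extremally disconnected, i.e.\ if it is the Stone space of a complete Boolean algebra.

In this section, $\varphi$ is a monadic second-order sentence with one binary relation symbol $R$. It is well known that $\SOL$ is many-one reducible to the unsatisfiability problem for such sentences (cf.\ \cite{kremer}): relations are coded as sets by means of a pairing function, and the pairing function is coded by a graph.

\begin{theorem}\label{top}
From $\varphi$ one can compute a sentence $\Theta_\varphi$ of the monadic language of topology with the following properties.
\begin{enumerate}
\item If $\Theta_\varphi$ holds in some topological space, then $\varphi$ has a model.
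\item If $\varphi$ has a model, then there is a Stonean space $W$ such that $\Theta_\varphi$ holds in $W$, and also in $W$ with an isolated point added.
\end{enumerate}
\end{theorem}

We first define $\Theta_\varphi$. Let $W$ be any space and let $T,Y_0,Y_1\subseteq W$. Let $\tau$ be the subspace topology of $T$. The symbol $\cl$ without a subscript denotes closure in $W$. For $Y\subseteq W$ and $A\subseteq T$ put
\begin{equation*}
d_Y(A):=\{t\in T\mid t\in\cl N\subseteq Y\text{ for some }N\subseteq A\sm\{t\}\}.
\end{equation*}
The operator $d_Y$ preserves finite unions, and $d_Y(A)\subseteq\cl A$. Therefore
\begin{equation*}
\sigma:=\{U\subseteq T\mid U\cap d_{Y_0}(T\sm U)=\varnothing\}
\end{equation*}
is a topology on $T$ that contains $\tau$.

\begin{definition}
The triple $(T,Y_0,Y_1)$ is admissible if $T\neq\varnothing$ and the following hold.
\begin{itemize}
\item[(A1)] The topologies $\sigma$ and $\tau$ have the same nowhere dense sets.
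\item[(A2)] If $N\subseteq T$ is nowhere dense and $D\subseteq T$ is $\tau$-dense, then there is a nowhere dense $N'\subseteq D$ with $N\subseteq\cl_\tau N'$.
\end{itemize}
\end{definition}

Suppose the triple is admissible. Let $\bA$ be the complete Boolean algebra of regular open sets of $\sigma$. Put $r(U)=\operatorname{int}_\sigma\cl_\sigma U$ and $\bB=\{r(U)\mid U\in\tau\}$. On $\sigma$-open sets, $r$ takes unions to joins and preserves finite intersections. By (A1), $r(T\sm\cl_\tau U)$ is the complement of $r(U)$ for $U\in\tau$. Hence $\bB$ is a complete subalgebra of $\bA$.

We force with $\bB$, using the usual conventions \cite{jech}. For a generic filter $G$, let $\bA/G$ be the quotient of $\bA$ by the filter generated by $G$, equipped with the relation
\begin{equation*}
R_G:=\{(a/G,\,a'/G)\mid a,a'\in\bA,\ a\subseteq d_{Y_1}(a')\}.
\end{equation*}
First-order formulas about this structure have values in $\bB$. Let $\|a\le a'\|$ be the largest $b\in\bB$ with $b\cap a\subseteq a'$. Define $\|a=a'\|$ accordingly, and put
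\begin{equation*}
\|aRa'\|:=\bigvee\{\|a=e\|\wedge\|a'=e'\|\mid e,e'\in\bA,\ e\subseteq d_{Y_1}(e')\}.
\end{equation*}
Connectives are evaluated in $\bB$, and $\|\exists x\,\psi(x)\|:=\bigvee_{a\in\bA}\|\psi(a)\|$. By induction and genericity,
\begin{equation*}
\bA/G\vDash\psi(\bar a/G)\Leftrightarrow\|\psi(\bar a)\|\in G.
\end{equation*}

We recall why $\bA/G$ is complete in the extension. If $\dot X$ names a subset $X$ of $\bA$, let $b_a$ be the Boolean value of ``$a\in\dot X$'', and put $a^*=\bigvee_{a\in\bA}(a\wedge b_a)$. Then $a^*/G$ is an upper bound of $X/G$. If $b\in G$ forces that $e/G$ is another one, then $b\wedge b_a\wedge a\le e$ for all $a$, so $b\wedge a^*\le e$.

Let $\varphi^+$ be the following monadic sentence: there is a non-empty set $M$ such that $\varphi$ holds in the substructure $M$, and every subset of $M$ has the form $\{x\in M\mid xRy\}$ for some $y$. Let $\varphi^\circ$ be the first-order sentence saying that a Boolean algebra with a relation $R$ is atomic and satisfies $\varphi^+$, where individuals are read as atoms and sets as arbitrary elements. We define
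\begin{equation*}
\Theta_\varphi:=\text{``there is an admissible triple for which }\|\varphi^\circ\|=1\text{''}.
\end{equation*}
This is effectively expressible in the monadic language of topology. Indeed, $\sigma$, $\bA$ and $\bB$ are families of sets definable from the triple, and the join of a definable subfamily of $\bB$ is definable.

\begin{proof}[Proof of Theorem \ref{top}(i)]
Take an admissible triple with $\|\varphi^\circ\|=1$. In every generic extension, $\bA/G$ is complete and atomic, so it is the full power set algebra of its atoms. Hence the atoms form a model of $\varphi^+$ there. We can therefore choose a cardinal $\kappa$ and a non-empty $U\in\tau$ such that $b=r(U)$ forces the following: $\varphi$ has a model with universe $\kappa$, and there is an injection of $\Pow(\kappa)$ into the atoms of $\bA/G$.

It suffices to show that $b$ forces that no subset of $\kappa$ is added. Then no subset of $\kappa\times\kappa$ is added either. So the model of $\varphi$ lies in the ground model, has the same subsets there, and satisfies $\varphi$ there.

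Fix a name for the injection. For each ground-model set $X\subseteq\kappa$, choose a maximal antichain $(b_k)$ below $b$ and elements $e_k\in\bA$ such that $b_k$ forces the image of $X$ to be $e_k/G$. Put $a_X=\bigvee_k(b_k\wedge e_k)$. Then $a_X\le b$, and $b$ forces the $a_X/G$ to be distinct atoms. So the $\sigma$-open sets $a_X$ are pairwise disjoint. Moreover, if $U'\subseteq U$ is non-empty and $\tau$-open, then $a_X$ meets $r(U')$, and hence meets $U'$.

\emph{Claim.} If $N_X\subseteq U$ is nowhere dense for each $X\subseteq\kappa$, then $\bigcup_XN_X$ is nowhere dense.

Apply (A2) to $N_X$ and the $\tau$-dense set $a_X\cup(T\sm U)$, and intersect the result with $U$. This gives a nowhere dense $N'_X\subseteq a_X$ with $N_X\subseteq\cl_\tau N'_X$. The sets $N'_X$ lie in disjoint $\sigma$-open sets, so their union is $\sigma$-nowhere dense. By (A1), it is $\tau$-nowhere dense. Its $\tau$-closure contains $\bigcup_XN_X$, which proves the Claim.

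Now let $\dot Z$ name a subset of $\kappa$. For $\xi<\kappa$, choose $U_\xi\in\tau$ such that $r(U_\xi)$ is the Boolean value of ``$\xi\in\dot Z$''. Let $U'\subseteq U$ be non-empty and $\tau$-open. It is covered by the sets
\begin{equation*}
N_X=\{t\in U'\mid\text{for all }\xi<\kappa:\ t\in U_\xi\Leftrightarrow\xi\in X\},\qquad X\subseteq\kappa.
\end{equation*}
By the Claim, some $N_X$ is $\tau$-dense in a non-empty $\tau$-open set $U''\subseteq U'$. If $\xi\in X$, then $U''\sm U_\xi$ is nowhere dense, so $r(U'')\le r(U_\xi)$. If $\xi\notin X$, then $U''\cap U_\xi=\varnothing$. Thus $r(U'')$ forces $\dot Z=X$. We have shown that the conditions deciding $\dot Z$ are dense below $b$.
\end{proof}

For part (ii) we need the embedding theorem of Dow and van Mill \cite{dvm}. We include the short argument. A \emph{$P$-space} is a space in which countable intersections of open sets are open.

\begin{lemma}\label{embed}
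Let $T$ be a non-empty $T_1$ $P$-space with a base of clopen sets. Then $T$ is a subspace of a Stonean space $W$ such that every clopen subset of $T$ is the trace of a clopen subset of $W$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the set of clopen subsets of $T$. For $t\in T$, define $\chi_t\in 2^\Gamma$ by $\chi_t(C)=1$ iff $t\in C$. Let $W$ be the Stone space of the regular open algebra of the compact group $2^\Gamma$. Choose $u\in W$ containing all clopen neighborhoods of $0$, and put $u_t=\{a\mid a+\chi_t\in u\}\in W$.

Since $2^\Gamma$ has the countable chain condition, a regular open set $a$ depends on countably many coordinates. Whether $a\in u_t$ depends only on the values of $\chi_t$ at these coordinates. As $T$ is a $P$-space, $\{t\mid a\in u_t\}$ is clopen. So $t\mapsto u_t$ is continuous. For $C\in\Gamma$ we have $\{x\mid x(C)=1\}\in u_t$ iff $t\in C$. Hence the map is an embedding, and every $C\in\Gamma$ is a trace.
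\end{proof}

Suppose now that $\varphi$ has a model $M$. Adding one element for each subset of $M$, and extending $R$ by membership, we obtain a model $(I,R)$ of $\varphi^+$. Fix an uncountable regular cardinal $\lambda>|I|$. Let $T=\lambda^{<\lambda}$ be the tree of sequences of length less than $\lambda$ with entries in $\lambda$. The \emph{cone} $[t]$ is the set of extensions of $t$, including $t$. For $\xi<\lambda$ put
\begin{equation*}
[t]_\xi:=\{t\}\cup\bigcup_{\xi\le\eta<\lambda}[t^\frown\eta].
\end{equation*}
Let $\tau$ consist of the sets $U$ such that each $t\in U$ has some $[t]_\xi\subseteq U$. The sets $[t]_\xi$ are open. They are also closed: a proper initial segment $s$ of $t$ has a neighborhood $[s]_\eta$ missing $[t]$, and for any other $s\notin[t]_\xi$ the cone $[s]$ misses $[t]_\xi$. By the regularity of $\lambda$, $T$ is a $T_1$ $P$-space with a clopen base. It has no isolated points, and every non-empty open set contains a cone. Embed $T$ in $W$ as in Lemma \ref{embed}.

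Choose $c\colon T\rightarrow I$ such that every $D_i:=c^{-1}(i)$ is dense in $T$. For instance, let $c(t^\frown\eta)=f(\eta)$ for a surjection $f\colon\lambda\rightarrow I$, with arbitrary values at the other nodes. A \emph{fan at $t$} is a subset of $[t]\sm\{t\}$ with at most one point in each cone $[t^\frown\eta]$. For $\rho\subseteq I\times I$, it is a \emph{$\rho$-fan} if $c(t)\,\rho\,c(s)$ for all its members $s$. Put
\begin{equation*}
Y_\rho:=T\cup\bigcup\{\cl F\mid F\text{ is a $\rho$-fan at some }t\in T\}.
\end{equation*}
The next lemma says that this single set remembers $\rho$.

\begin{lemma}\label{fans}
For all $A\subseteq T$ and $t\in T$,
\begin{equation*}
t\in d_{Y_\rho}(A)\Leftrightarrow t\in\cl\{s\in A\sm\{t\}\mid c(t)\,\rho\,c(s)\}.
\end{equation*}
\end{lemma}

\begin{proof}
A set accumulates at $t$ iff it meets $[t^\frown\eta]$ for unboundedly many $\eta$. So if the right-hand side holds, there is a $\rho$-fan $F\subseteq A$ at $t$ with $t\in\cl F\subseteq Y_\rho$.

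Conversely, let $N\subseteq A\sm\{t\}$ with $t\in\cl N\subseteq Y_\rho$, and assume that the right-hand side fails. Then $N$ contains a countably infinite fan $Z$ at $t$ such that no $s\in Z$ satisfies $c(t)\,\rho\,c(s)$. By compactness, $Z$ has an accumulation point $z\in W$. Countable sets do not accumulate in a $T_1$ $P$-space, so $z\notin T$. As $z\in Y_\rho$, we have $z\in\cl F$ for a $\rho$-fan $F$ at some $t'$.

Two distinct members of a fan at $t$ have $t$ as their longest common initial segment. So two common points of $Z$ and $F$ would imply $t=t'$, contrary to the choice of $Z$. Also $\cl_\tau F\subseteq F\cup\{t'\}$. Thus $Z':=Z\sm\cl_\tau F$ is cofinite in $Z$, and $z\in\cl Z'$. For each point of $Z'$, choose a clopen neighborhood in $T$ that misses $F$. The union of these countably many sets is clopen in $T$, so it is the trace of a clopen subset of $W$. That subset contains $\cl Z'$ and misses $\cl F$, a contradiction.
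\end{proof}

\begin{proof}[Proof of Theorem \ref{top}(ii)]
Let $Y_0$ be $Y_\rho$ for the identity relation $\rho$, and let $Y_1=Y_R$. By Lemma \ref{fans}, $(T,\sigma)$ is the topological sum of the subspaces $D_i$ of $(T,\tau)$.

(A1) holds. Since the $D_i$ are dense, $N$ is $\sigma$-nowhere dense iff every $N\cap D_i$ is $\tau$-nowhere dense. A set is $\tau$-nowhere dense iff every cone has a subcone missing it. Decreasing chains of fewer than $\lambda$ cones intersect in a cone. So a union of $|I|$ many $\tau$-nowhere dense sets is $\tau$-nowhere dense.

(A2) holds. Let $N$ be nowhere dense and $D$ be $\tau$-dense. Let $S$ be the set of minimal nodes $s$ with $[s]\cap N=\varnothing$. Form $N'$ by choosing one point of $D\cap[s]$ for each $s\in S$. These cones are disjoint and points are nowhere dense, so $N'$ is nowhere dense. Let $t\in N$ and $\eta<\lambda$. Some extension $v$ of $t^\frown\eta$ has $[v]\cap N=\varnothing$. The initial segment of $v$ that lies in $S$ is not an initial segment of $t$, so it extends $t^\frown\eta$. Thus $N'$ meets every $[t^\frown\eta]$, and $t\in\cl_\tau N'$.

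It remains to identify $\bA/G$. The sets $D_i$ belong to $\bA$, and each meets every non-zero element of $\bB$. For $a\in\bA$, write $a\cap D_i=U_i\cap D_i$ with $U_i\in\tau$. Applying $r$, we get $a\cap D_i=b_i\cap D_i$, where $b_i=r(U_i)\in\bB$. It follows that the $D_i/G$ are distinct atoms. Moreover, $a\le\bigvee_ib_i$. So if $a/G\ne0$, then some $b_i$ is in $G$, and $D_i/G\le a/G$. Hence the complete algebra $\bA/G$ is atomic with exactly these atoms.

If $iRj$, then $D_i\subseteq d_{Y_1}(D_j)$ by Lemma \ref{fans}. Conversely, suppose $a\subseteq d_{Y_1}(a')$, $a/G=D_i/G$ and $a'/G=D_j/G$. There is a non-empty $U\in\tau$ with $U\cap a=U\cap D_i$ and $U\cap a'=U\cap D_j$. Take $t\in U\cap D_i$. By Lemma \ref{fans}, some $s\in U\cap a'$ satisfies $c(t)Rc(s)$, i.e.\ $iRj$. So the atoms with $R_G$ form a copy of $(I,R)$.

Finally, $t\mapsto r([t])$ is a dense embedding of the tree, ordered by reverse extension, into $\bB$. This forcing is ${<}\lambda$-closed and so adds no subsets of $I$. Therefore $(I,R)$ satisfies $\varphi^+$ in every generic extension, and $\|\varphi^\circ\|=1$. Thus $W\vDash\Theta_\varphi$. The same triple works after an isolated point is added to $W$.
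\end{proof}

\begin{corollary}\label{stonean}
The monadic theory of the class of Stonean spaces is recursively isomorphic to $\SOL$.
\end{corollary}

\begin{proof}
By Theorem \ref{top}, $\varphi$ is unsatisfiable iff $\neg\Theta_\varphi$ belongs to the theory. Conversely, second-order logic can describe a set together with its full power set and any second-order definable structure on them. So the theory reduces to $\SOL$. Both reductions can be made injective by padding, and Myhill's isomorphism theorem applies.
\end{proof}

\section{The dichotomy}

In any frame, the sets $BA$ contain $W$ and are closed under finite intersections. They form a base of a topology, which we call the \emph{belief topology}.

\begin{lemma}\label{transfer}
Let $L$ be a finitely axiomatizable logic. Suppose that for every non-empty Stonean space $W$, either $W$ or $W$ with an isolated point added is the belief topology of a frame validating $L$. Then $Q(L)$ and its $K$-free fragment are recursively isomorphic to $\SOL$.
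\end{lemma}

\begin{proof}
The belief topology is first-order definable in $(\Pow(W),B)$. By Remark \ref{fo}, $\neg\Theta_\varphi$ translates into a $K$-free formula of $Fm^\forall$. By Theorem \ref{top}, this formula is in $Q(L)$ iff $\varphi$ is unsatisfiable. Since $L$ is finitely axiomatizable, the converse reduction and the isomorphism are obtained as in Corollary \ref{stonean}.
\end{proof}

Let $W$ be a non-empty Stonean space. Its clopen sets form a complete Boolean algebra. By Sikorski's extension theorem \cite{sik}, the identity on this algebra extends to a Boolean homomorphism $h$ from $\Pow(W)$ onto it. Fix such an $h$, and define the frame $\F_W$ by
\begin{equation*}
E_K(w)=\{W\},\qquad E_B(w)=\{A\mid w\in h(A)\}.
\end{equation*}
Here $BA=h(A)$, so the belief topology is the given topology of $W$.

For $m\ge1$, let $\F_m$ have the worlds $x_i,y_i$ $(i<m)$. At every world, only the set of all worlds is known. At $x_i$ and $y_i$, the supersets of $\{x_i\}$ are believed. For any frame $\F$, let $\F^\bullet$ be its disjoint union with the one-world frame. The frames $\F_{n+1}$ and $\F_{n+1}^\bullet$ validate $\BKE^+$, and they refute $\beta_n$ under $p_i\mapsto\{x_i\}$. If $m\le m'$, then identifying pairs embeds the algebra of $\F_m$ in that of $\F_{m'}$, and likewise for the frames $\F_m^\bullet$.

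\begin{lemma}\label{finite}
If an introspective logic $L$ contains no $\beta_n$, then $L$ is valid in all $\F_m$ or valid in all $\F_m^\bullet$.
\end{lemma}

\begin{proof}
In view of the embeddings just mentioned, it suffices to show, for each $n$, that $\F_{n+1}$ or $\F_{n+1}^\bullet$ validates $L$. Let $p_i\mapsto a_i$ refute $\beta_n$ in an $L$-algebra. The elements $c_i=Ba_i\wedge\bigwedge_{j<i}\neg Ba_j$ are disjoint and $B$-fixed. The element $k=\bigwedge_{i\le n}\hat K(c_i\wedge\neg a_i)$ is non-zero and $K$-fixed. Put
\begin{gather*}
d_0=k\wedge\neg(c_1\vee\dots\vee c_n),\qquad d_i=k\wedge c_i\quad(i\ge1),\\
y_i=k\wedge c_i\wedge\neg a_i,\qquad x_i=d_i\wedge\neg y_i.
\end{gather*}
The $d_i$ are $B$-fixed, they partition $k$, and $y_i\le d_i$. We have $\hat Ky_i=k$. Since $B\neg y_i\ge\neg c_i\vee Ba_i=1$, we get $\hat By_i=0$, and hence $\hat Bx_i=\hat Bd_i=d_i$. From $y_i\le\hat Bx_i\le\hat Kx_i\le k$ it follows that $\hat Kx_i=k$. In particular, all $x_i$ and $y_i$ are non-zero. Finally, $\hat K\neg k=\hat B\neg k=\neg k$. So these elements generate a copy of the algebra of $\F_{n+1}$ if $k=1$, and of $\F_{n+1}^\bullet$ otherwise.
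\end{proof}

\begin{lemma}\label{lift}
A formula of $Fm$ that is valid in all $\F_m$ is valid in all $\F_W$. A formula of $Fm$ that is valid in all $\F_m^\bullet$ is valid in all $\F_W^\bullet$.
\end{lemma}

\begin{proof}
Finitely many subsets of $W$, together with their images under $h$, generate a finite Boolean algebra. It is closed under $h$, because $h$ is an idempotent homomorphism. Let $s_0,\dots,s_{m-1}$ be its atoms. Then
\begin{equation*}
e(A):=\{y_i\mid s_i\subseteq A\}\cup\{x_i\mid s_i\subseteq h(A)\}
\end{equation*}
is a Boolean embedding of it into the algebra of $\F_m$. Being injective, $e$ preserves $\square$ and $K$. Also $Be(A)=\{x_i,y_i\mid s_i\subseteq h(A)\}=e(h(A))$. So a formula refuted in $\F_W$ is refuted in some $\F_m$. For $\F_W^\bullet$, apply this to the traces on $W$ of the given sets, and let $e$ preserve the additional world.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii) and (iv)]
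If $L$ contains no $\beta_n$, then by Lemmas \ref{finite} and \ref{lift} it is valid in all $\F_W$ or in all $\F_W^\bullet$. Lemmas \ref{fa} and \ref{transfer} now give (iii). The frames $\F_m$ show that $\BKE^+$ contains no $\beta_n$.

For (iv), let $\chi$ be the conjunction of the given axioms, and suppose it has $l$ variables. By Lemma \ref{finite} and the remarks before it, case (iii) applies iff $\chi$ is valid in all $\F_m$ or in all $\F_m^\bullet$. In a countermodel on such a frame, we may identify pairs $(x_i,y_i)$ with the same valuation. At most $4^l$ pairs remain. So it suffices to test $\chi$ in $\F_{4^l}$ and $\F_{4^l}^\bullet$.
\end{proof}

The same construction settles all combinations of the introspection axioms with the three familiar principles
\begin{equation}\label{bridge}
Bp\rightarrow KBp,\qquad\neg Bp\rightarrow K\neg Bp,\qquad Bp\rightarrow BKp,
\end{equation}
including those combinations that are not introspective.

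\begin{corollary}
Let $\Sigma$ be a set of axioms chosen from $(4_K)$, $(5_K)$, $(4_B)$, $(5_B)$ and \eqref{bridge}, and let $L$ be the least logic containing $\Sigma$. If $\Sigma$ contains $(5_K)$ and one of the principles \eqref{bridge}, then $Q(L)$ is decidable. Otherwise $Q(L)$ is recursively isomorphic to $\SOL$.
\end{corollary}

\begin{proof}
In the first case $K$ satisfies $S5$. So in any $L$-algebra the $K$-fixed elements are closed under complement and, as in Lemma \ref{fixed}, are $B$-fixed. Each principle in \eqref{bridge} makes every $Ba$ $K$-fixed; for the third, note that $Ka\le Ba\le BKa=Ka$. Hence $L$ is introspective and contains $K\neg Bp_0\vee KBp_0$, which implies $\beta_1$. Theorem \ref{main}(ii) applies.

If $\Sigma$ contains none of \eqref{bridge}, then all $\F_W$ validate $L$. If $\Sigma$ omits $(5_K)$, modify $\F_W$ by putting $KA=A\cap h(A)$. Since $h$ is an idempotent homomorphism, this defines a frame with
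\begin{equation*}
KKA=KA,\qquad KBA=BA,\qquad K\neg BA=\neg BA,\qquad BKA=BA.
\end{equation*}
It validates the six other axioms and has the same belief topology. In both situations Lemma \ref{transfer} applies.
\end{proof}

\end{document}
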